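# Descent-Calibrated Surrogate Losses for Classification with Label-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott (2010) showed that every $\alpha$-classification calibrated loss, convex or not, controls the cost-sensitive classification regret. We determine how much of this theory survives when the surrogate risk is minimized by kernel gradient descent. Among smooth, strictly monotone, Lipschitz losses with regular tails, early-stopped descent is consistent for all universal kernels exactly when three conditions hold: the derivative condition of the convex case, unboundedness of both partial losses, and quasi-convexity of every conditional risk. Our main construction shows that the last condition is necessary, even when no conditional risk has a stationary point of the wrong sign. A distribution-free regret bound for descent exists exactly when, in addition, the partial losses grow linearly. As a consequence, the margin parameter of an uneven margin loss can be tuned freely only if the loss is convex.

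## 1 Introduction

In classification with label-dependent costs, a decision function $f$ is judged by its risk $R_\alpha(f)$, where a false negative costs $1-\alpha$ and a false positive costs $\alpha$. Learning algorithms work instead with the risk $R_L(f)$ of a surrogate loss $L$. Extending Bartlett, Jordan and McAuliffe (2006), Scott (2010) proves a nontrivial bound
$$R_\alpha(f)-R_\alpha^*\le\theta\big(R_L(f)-R_L^*\big)\tag{1}$$
for every $\alpha$-classification calibrated ($\alpha$-CC) loss. He applies it to the uneven margin losses
$$L(y,t)=(1-\alpha)1_{\{y=1\}}\phi(t)+\alpha\beta\,1_{\{y=-1\}}\phi(-\gamma t).\tag{2}$$
For convex $\phi$ with $\phi'(0)<0$, these are $\alpha$-CC exactly when $\beta=1/\gamma$, which leaves $\gamma$ free to be tuned. He also obtains calibrated losses for every $\gamma$ from the nonconvex sigmoid, and proposes using (1) to prove that algorithms are consistent.

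Bound (1) helps only when the algorithm makes the surrogate regret small. Global minimization of a regularized risk does so (Steinwart, 2005). For convex losses, so does descent with early stopping (Zhang and Yu, 2005; Lin, Rosasco and Zhou, 2016; Ji, Li and Telgarsky, 2021).

Less is known about descent on nonconvex losses. Mei, Bai and Montanari (2018) give positive results in well-specified parametric models. Zhang and Sabuncu (2018) observe empirically that a bounded loss can be hard to train with. Closest to our question are Li and Bradic (2018). They study a boosting procedure, different from gradient descent, for possibly bounded margin losses whose conditional risks have a single critical point, and they give sufficient conditions for its consistency.

We give a necessary and sufficient condition for kernel gradient descent. One might expect it to be enough that the conditional risk slopes toward the correct sign wherever the prediction is wrong, since descent with a universal kernel then cannot come to rest at a bad classifier. We show that it can instead move forever from one bad classifier to another, all with essentially the same distribution of values. This happens for every loss in our class that has unbounded partial losses and a conditional risk that is not quasi-convex. Such losses exist arbitrarily close to the logistic loss.

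Section 2 states the condition and proves that it is sufficient. Section 3 proves that it is necessary. Section 4 characterizes the losses for which descent obeys an analogue of (1), and Section 5 treats uneven margin losses. Section 6 is a discussion, and the appendix holds two supporting lemmas.

## 2 Surrogate Losses and Gradient Descent

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a compact metric space. Let $\eta(x)=P(Y=1\mid X=x)$ and fix $\alpha\in(0,1)$. With $\operatorname{sign}(0)=-1$, Lemma 1 of Scott (2010) gives
$$R_\alpha(f)-R_\alpha^*=E\big[1_{\{\operatorname{sign}f(X)\ne\operatorname{sign}(\eta(X)-\alpha)\}}|\eta(X)-\alpha|\big].\tag{3}$$

A loss with partial losses $L_1,L_{-1}$ is called *regular* if

- each $L_y$ is $C^2$ with infimum $0$, and $L_1'<0<L_{-1}'$;
- $|L_y'|\le1$ and $|L_y''|\le1$;
- each $L_y'$ is monotone near $-\infty$ and near $+\infty$.

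Any bounds on the derivatives can be reduced to $1$ by scaling $L$, which amounts to choosing the step size below. Thus the logistic and uneven sigmoid losses are covered. **All losses in this paper are regular.**

The conditional risk is $C(\eta,t)=\eta L_1(t)+(1-\eta)L_{-1}(t)$, and its infimum over $t$ is $C^*(\eta)$. Primes on $C$ denote derivatives in $t$. Setting $w=L_{-1}'-L_1'>0$ and $q=L_{-1}'/w\in(0,1)$, we have
$$C'(\eta,t)=w(t)\,(q(t)-\eta).$$
Also set
$$\rho(M)=\sup_{t\ge M}\ t\max\{|L_1'(t)|,L_{-1}'(-t)\},\qquad M\ge0.$$
An integrable, eventually monotone function is $o(1/t)$, so $\rho$ is finite and $\rho(M)\to0$ as $M\to\infty$. Moreover,
$$tC'(\eta,t)\ge-\rho(|t|).\tag{4}$$

A *kernel* is a continuous positive semidefinite function $K$ on $\mathcal X^2$ with $K(x,x)\le1$. It is *universal* if its reproducing kernel Hilbert space $H$ is dense in the continuous functions on $\mathcal X$. The Gaussian kernel is an example (Steinwart, 2001). Gradient descent for a distribution $Q$ is
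$$f_0=0,\qquad f_{j+1}=f_j-\nabla_j,\qquad \nabla_j=E_Q\big[L_Y'(f_j(X))K(X,\cdot)\big].$$
We write $\hat f_j$ for the iterates when $Q$ is the empirical distribution $P_n$ of $n$ independent draws from $P$. The $L$-risk $R_{L,Q}$ under $Q$ has a $1$-Lipschitz gradient on $H$, and therefore
$$R_{L,Q}(f_j-\tau\nabla_j)\le R_{L,Q}(f_j)-\tfrac\tau2\|\nabla_j\|^2,\qquad0\le\tau\le1.\tag{5}$$

### 2.1 $\alpha$-descent calibration

**Definition 1.** $L$ is *$\alpha$-descent calibrated* ($\alpha$-DC) if

- (a) $q(0)=\alpha$;
- (b) $L_1$ and $L_{-1}$ are unbounded;
- (c) $q$ is nondecreasing.

Condition (a) reads $\alpha L_1'(0)+(1-\alpha)L_{-1}'(0)=0$. For convex losses, (b) and (c) are automatic, so $\alpha$-DC and $\alpha$-CC coincide by Theorem 4 of Scott (2010). Condition (c) says that every $C(\eta,\cdot)$ is quasi-convex. When $q$ is strictly increasing, $L$ is a proper composite loss with inverse link $q$ (Reid and Williamson, 2010).

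### 2.2 Consistency

The expected regret of descent stopped at a uniformly random time in $\{1,\dots,T\}$ is
$$\mathcal R_{n,T}=\frac1T\sum_{j=1}^TE\big[R_\alpha(\hat f_j)-R_\alpha^*\big].$$

**Theorem 1.** *Suppose $L$ is $\alpha$-DC, $T_n\to\infty$ and $T_n/\sqrt n\to0$. Then $\mathcal R_{n,T_n}\to0$ for every universal kernel and every $P$.*

The proof replaces the surrogate regret by the Minty gap function from the theory of variational inequalities,
$$N(\eta,s)=\sup_{t}C'(\eta,t)(s-t),\qquad N(g)=E\,N(\eta(X),g(X)).$$
By (4), $0\le N(\eta,s)\le|s|+\rho(0)$. The function $N$ is convex in $\eta$ and $1$-Lipschitz in $s$. The telescoping step below is standard; see Zhou et al. (2017) for its use without convexity.

**Lemma 1.** *Suppose $L$ is $\alpha$-DC. For each $\epsilon>0$ there is $\Lambda<\infty$ such that, for all kernels, all $P$, all $g\in H$ and all $n,T\ge1$,*
$$\mathcal R_{n,T}\le2\epsilon+\Lambda\Big(N(g)+\frac{1+\|g\|^2}{T}+\frac T{\sqrt n}\Big).$$

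*Proof.* Let $M_0=\max_yL_y(0)$. Choose $d\in(0,1]$ with $|q-\alpha|\le\epsilon/2$ on $[-d,d]$. Choose $S\ge1$ so that $\alpha L_1(-S)$ and $(1-\alpha)L_{-1}(S)$ are both at least $M_0/\epsilon$. Put $c=\frac{\epsilon d}4\min_{[-S,S]}w$.

The quantity $C'(\eta,t)(t-s)+2N(\eta,s)$ is always at least $N(\eta,s)\ge0$. If $\eta\ge\alpha+\epsilon$ and $-S\le t\le0$, it is at least $c$. Indeed, for $s\ge d/2$ its first term is at least $c$, and for $s<d/2$ we have $N(\eta,s)\ge C'(\eta,d)(s-d)\ge c$. If $\eta\ge\alpha+\epsilon$ and $t<-S$, then $C(\eta,t)\ge M_0/\epsilon$. The case $\eta\le\alpha-\epsilon$ is symmetric. By (3),
$$R_\alpha(f)-R_\alpha^*\le\epsilon+\frac{\epsilon R_L(f)}{M_0}+\frac{E[L_Y'(f(X))(f(X)-g(X))]+2N(g)}c.\tag{6}$$

By (5), the empirical risk of each $\hat f_j$ is at most $M_0$, and $\sum_j\|\nabla_j\|^2\le2M_0$. Hence $\|\hat f_j\|\le B:=\sqrt{2M_0T}$ for $j\le T$. Expanding $\|\hat f_{j+1}-g\|^2$ and using $\|\hat f_1\|\le1$ gives
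$$2\sum_{j=1}^T\langle\nabla_j,\hat f_j-g\rangle\le(1+\|g\|)^2+2M_0.$$
Each inner product is the empirical version of the expectation in (6), at $f=\hat f_j$.

The maps $t\mapsto L_y(t)$ and $t\mapsto L_y'(t)(t-g(x))$ are $(1+B+\|g\|)$-Lipschitz on $[-B,B]$. For either map, symmetrization and contraction bound the expected supremum over $\|f\|\le B$ of the true mean minus the empirical mean by $2B(1+B+\|g\|)/\sqrt n$. We may assume $\|g\|^2\le T$, since otherwise the lemma is trivial. This bound is then $O(T/\sqrt n)$, and averaging (6) over $j$ finishes the proof. ∎

*Proof of Theorem 1.* It suffices to show that $\inf_{g\in H}N(g)=0$. Let $h(\eta)$ be the least $t\in[-M,M]$ with $q(t)\ge\eta$, or $M$ if there is none. As $q$ is nondecreasing, $C'(\eta,t)(h(\eta)-t)$ can be positive only if $t>h(\eta)=M$ or $t<h(\eta)=-M$. Thus $N(\eta,h(\eta))\le\rho(M)$. By universality, $E|g(X)-h(\eta(X))|$ can be made arbitrarily small with $g\in H$. So $\inf_gN(g)\le\rho(M)$ for every $M$. ∎

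## 3 Lower Bounds

The converse of Theorem 1 holds even if the best iterate is chosen with knowledge of $P$.

**Theorem 2.** *Suppose $L$ is not $\alpha$-DC. There are a universal kernel, a distribution $P$ and $c>0$ such that:*

1. *For $Q=P$, we have $R_\alpha(f_j)-R_\alpha^*\ge c$ for all $j\ge1$.*
2. *With probability tending to one, $R_\alpha(\hat f_j)-R_\alpha^*\ge c$ for all $1\le j\le2^{n^{1/3}}$.*

*If a partial loss is bounded, the kernel can be taken to be the Gaussian kernel on $[-1,1]$. If both are unbounded, $2^{n^{1/3}}$ can be replaced by any sequence fixed in advance.*

Failure of (a) is easy. Take a single point with $K=1$ and with $\eta$ strictly between $q(0)$ and $\alpha$. The update $t\mapsto t-C'(\eta,t)$ is nondecreasing and sends $0$ to a value of strictly wrong sign, so all later iterates have that sign. The same holds when $\eta$ is replaced by a nearby empirical frequency.

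Section 3.1 treats failure of (b), and Sections 3.2–3.4 treat failure of (c). We specify distributions by weights, which are to be normalized.

### 3.1 Bounded partial losses

Let $K(x,x')=e^{-(x-x')^2/2}$ and suppose $L_1$ is bounded. In each of two cases we find a set $\mathcal I\subset H$ that contains $0$ and is preserved by the descent step. Each member of $\mathcal I$ is either strictly negative at a fixed atom with label $1$, or zero at two fixed atoms with opposite labels. The regret is then bounded below under either convention for $\operatorname{sign}(0)$, so the case of bounded $L_{-1}$ follows by reflection. We write $Q(x)$ for $Q(X=x)$.

**Case 1: $q(t_0)<q(0)$ for some $t_0<0$.** Fix $\eta_0\in(q(t_0),q(0))$. Put $\ell=\min_{[t_0-6,0]}L_{-1}'$, $a_1=1$, and $a_k=\sup\{|L_1'(t)|:t\le-2^{k-2}\}$ for $k\ge2$. Since $L_1'$ is integrable and eventually monotone, the numbers
$$m_k=k^{-2}+24\cdot2^ka_k/\ell$$
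are summable. For a small $\lambda>0$, place

- weight $1$ at $0$, with posterior $\eta_0$;
- weight $\lambda m_k$ at $x_k=2^{-k}$, with label $-1$, for each $k\ge1$;
- weight $\lambda$ at $1$, with label $1$.

Write $F(x)=e^{x^2/2}f(x)$. Let $\mathcal I$ consist of those $f$ for which $t_0\le f(0)\le0$ and, for some $b\ge0$, $b\le-F'\le6b$ on $[0,1]$. Such an $f$ has $f(1)<0$ or vanishes on $[0,1]$.

Let $\eta_Q$ be the posterior at $0$ under $Q$. A step applies the nondecreasing map $t\mapsto t-Q(0)C'(\eta_Q,t)$ to $f(0)$ and adds a term of size at most $1-Q(0)$. Since $C'(\eta_0,t_0)<0<C'(\eta_0,0)$, the interval $[t_0,0]$ is preserved when $\lambda$ is small and $Q(0),\eta_Q$ are near their true values.

The same step adds $\sum_{k\ge1}p_ke^{xx_k}-p_0e^x$ to $-F'(x)$, where
$$p_k=Q(x_k)L_{-1}'(f(x_k))\,x_ke^{-x_k^2/2},\qquad p_0=Q(1)|L_1'(f(1))|e^{-1/2}.$$
Let $k\ge1$ be least with $2^k\ge b$. Then $f(x_k)\in[t_0-6,0]$. Also $f(1)\le-b/2$, so $|L_1'(f(1))|\le a_k$. If $Q(x_k)\ge P(x_k)/2$ and $Q(1)\le2P(1)$, the choice of $m_k$ gives $p_k\ge6p_0$. With $p=\sum_{l\ge1}p_l\le1$, the added function then lies between $p/2$ and $3p$ on $[0,1]$. The new iterate belongs to $\mathcal I$, with $b+p/2$ in place of $b$.

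This proves part 1. For part 2, note that $b\le j$ after $j$ steps, so only $k\le n^{1/3}+1$ is needed. For these $k$, $nP(x_k)$ is at least a constant times $n^{1/3}$. By the Chernoff and union bounds, $P_n$ meets all the requirements with probability tending to one.

**Case 2: $q\ge q(0)$ on $(-\infty,0]$.** On this half-line $|L_1'|\le L_{-1}'/q(0)$. Also $L_{-1}'$ is positive, and nondecreasing near $-\infty$. Hence there is a constant $D$ with $|L_1'(s)|\le DL_{-1}'(t)$ whenever $s\le t\le0$.

Place weight $1$ at each of $\pm1$ with label $-1$, and weight $1/(40D)$ at $0$ with label $1$. Let $\mathcal I$ consist of the functions
$$f=c_0K(0,\cdot)-c_+K(1,\cdot)-c_-K(-1,\cdot),\qquad c_\pm\ge0,\quad0\le20c_0\le c_++c_-.$$
Direct evaluation shows that a nonzero such $f$ has $f(\pm1)<0$ and $2f(0)\le f(1)+f(-1)$. Thus
$$|L_1'(f(0))|\le DL_{-1}'\big(\max\{f(1),f(-1)\}\big).$$
Provided $20DQ(0)\le\min\{Q(1),Q(-1)\}$, the increments of $c_0,c_\pm$ satisfy the inequalities that define $\mathcal I$. This holds for $P$, and for $P_n$ with probability tending to one. ∎

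### 3.2 A stable oscillation

For the rest of Section 3, both partial losses are unbounded and $q'<0$ somewhere.

Unboundedness implies $\liminf_{t\to-\infty}q(t)=0$. Otherwise $|L_1'|$ would be bounded near $-\infty$ by a multiple of $L_{-1}'$, which is integrable there. Similarly $\limsup_{t\to\infty}q(t)=1$. By Sard's theorem, $q$ has a regular value $\eta_*\in(q(0),1)$. Let $u$ be the least positive solution of $q(u)=\eta_*$. Then
$$q<\eta_*\text{ on }[0,u),\qquad q'(u)>0.\tag{7}$$

Let $\Theta$ be uniform on $[0,2\pi)$. A *ring* is a random value $t=a+b\cos\Theta$ with $b\ge0$, together with the posterior
$$\eta=\eta(a,b)=\frac{E[w(t)q(t)]}{E[w(t)]}.$$
This is the posterior for which $E\,C'(\eta,t)=0$. Define
$$W=E[tC'(\eta,t)],\qquad U=E[C''(\eta,t)],\qquad\widetilde U=E[C''(\eta,t)\cos\Theta].$$
Integration by parts in $\Theta$ gives
$$W=bE[C'(\eta,t)\cos\Theta]=b^2E[C''(\eta,t)\sin^2\Theta].\tag{8}$$

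When $U>0$, the center of the ring is stable. When $W<0$, the ring lowers its risk by expanding. The next lemma finds a ring with both properties and balances it against two others.

**Lemma 2.** *There are rings $(a_r,b_r,\eta_r)$ and weights $m_r>0$, for $r=1,2,3$, such that:*

1. *$U_r>0$ for each $r$, $\ \sum_rm_rW_r=0$, and $\sum_rm_rb_r^2(U_r-\widetilde U_r^2/U_r)>0$.*
2. *$(\eta_3-\alpha)(a_3+b_3\cos\Theta)<0$ with positive probability.*

*Proof.* Let $\tau=E[w(t)\cos\Theta]/E[w(t)]\in(-1,1)$. Differentiating $E\,C'(\eta,t)=0$ gives $\partial_a\eta=U/E[w]$ and $\partial_b\eta=\widetilde U/E[w]$. With (8), it follows that
$$\partial_aW=b(\widetilde U-\tau U),\qquad\partial_bW=b(U-\tau\widetilde U).\tag{9}$$

Suppose a ring with $b>0$ lies in an interval on which $q$ is strictly monotone. Then $\eta=q(t_0)$ for some $t_0$ in that interval, and
$$W=E\big[w(t)(t-t_0)(q(t)-q(t_0))\big].$$
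So $W<0$ if $q$ decreases there, and $W>0$ if $q$ increases there.

*Ring 1.* We have just seen that $W$ is negative somewhere, and $W=0$ when $b=0$. As $|a|+b\to\infty$, we have $|t|\to\infty$ in probability, so $\liminf W\ge0$ by (4). For small $\delta>0$, the function $W+\delta e^{-b}$ therefore attains a negative minimum at a point with $b>0$. There $W<0$, $\partial_aW=0$ and $\partial_bW>0$. By (9), $\widetilde U=\tau U$ and $(1-\tau^2)U>0$. Thus $W_1<0$ and $U_1>|\widetilde U_1|$.

*Ring 2.* Take $a=u$ and $b>0$ small, so that $W_2>0$. As $b\to0$, $U\to w(u)q'(u)>0$ and $\widetilde U\to0$. So we can arrange $U_2>|\widetilde U_2|$.

*Ring 3.* Suppose $q(t_0)>\alpha$ for some $t_0<0$. Since $q$ takes values below $\alpha$ to the left of $t_0$, there is $a<t_0$ with $q(a)>\alpha$ and $q'(a)>0$. Use this $a$ with $b=0$. The case where $q(t_0)<\alpha$ for some $t_0>0$ is symmetric.

Otherwise $t(q(t)-\alpha)\ge0$ for all $t$. As $q$ is not constant, $\eta(b,b)>\eta(-b,b)$ for some large $b$. Hence there is $a\in(-b,b)$ with $\partial_a\eta>0$ and $\eta(a,b)\ne\alpha$. This ring has $U>0$ and takes both signs.

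Finally, take $m_1=1$, $m_3>0$ small, and $m_2=-(W_1+m_3W_3)/W_2$. ∎

Perturb $t_r=a_r+b_r\cos\Theta$ by $v_r=c_r+b_r(x\cos\Theta+y\sin\Theta)$, with $x$ and $y$ common to the three rings. Terms odd in $\Theta$ have mean zero. Using (8) and $\sum m_rW_r=0$, we get
$$\begin{aligned}\sum_rm_rE[C'(\eta_r,t_r)v_r]&=0,\\ \sum_rm_rE[C''(\eta_r,t_r)v_r^2]&=\sum_rm_r\big(U_rc_r^2+2\widetilde U_rb_rc_rx+U_rb_r^2x^2\big).\end{aligned}\tag{10}$$
By Lemma 2, the last form is positive definite in $(c_1,c_2,c_3,x)$. The only flat direction is $y$, which rotates the common phase.

### 3.3 Passing the oscillation to new coordinates

A universal kernel would eventually remove any fixed oscillation. We use the flat direction to move the oscillation before that happens.

Let $Z_k$ be the group of $(2k+1)$-th roots of unity, let $\mathbb T$ be the unit circle in $\mathbb C$, and let
$$\mathcal X_0=\{1,2,3\}\times\mathbb T\times\prod_{k\ge1}Z_k,$$
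with coordinates $(r,\zeta_0,\omega_1,\omega_2,\dots)$. Let $\mu$ be the product of the weights $m_r$ and the uniform distributions, and let the posterior be $\eta_r$. Write $J(f)=\int C(\eta_r,f)\,d\mu$ and $\zeta_k=\zeta_0\omega_1\cdots\omega_k$.

For $k\ge1$, a *stage-$k$ state* is a function
$$F=a_r+b_r\operatorname{Re}\big(\chi(\omega_k)\zeta_{k-1}\big),\qquad\chi:Z_k\to\mathbb T.$$
The joint distribution of $(\eta_r,F)$ is the same for all states. The stage-$k$ state with $\chi(\omega)=\omega$ is the stage-$(k+1)$ state with $\chi\equiv1$. Put $F_0=a_r+b_r\operatorname{Re}\zeta_0$, and define the following finite-dimensional spaces of real functions.

- $A_k$ consists of the functions $b_r\operatorname{Re}(z(\omega_k)\zeta_{k-1})$ with $z:Z_k\to\mathbb C$.
- For $l\ge0$, $S_l$ consists of all functions of $(r,\zeta_0,\omega_1,\dots,\omega_l)$ that are trigonometric polynomials of degree at most $l+1$ in $\zeta_0$. For $l<0$, $S_l=\{0\}$.
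- $E_k=\mathbb RF_0+A_1+\dots+A_k+S_{k-3}$.

Note that $F_0\in S_0$ and $A_l\subset S_l$. By the Stone–Weierstrass theorem, $\bigcup_lS_l$ is dense in the continuous functions on $\mathcal X_0$.

**Lemma 3.** *Let $F$ be a stage-$k$ state and let $v\in E_k$.*

1. *$J'(F)v=0$ and $J''(F)[v,v]\ge0$.*
2. *Suppose $v=s+b_r\operatorname{Re}(z(\omega_k)\zeta_{k-1})$ with $s\in S_{k-3}$, and $J''(F)[v,v]=0$. Then $s=0$ and $\operatorname{Re}(z/\chi)\equiv0$.*

*Proof.* Call $v$ *tied* if $v=c_r+b_r\operatorname{Re}(z\zeta_0)$, where the $c_r$ are constants and $z$ is a function of $\omega_1,\dots,\omega_k$. Given the $\omega$'s, the variable $\chi(\omega_k)\zeta_{k-1}=e^{i\Theta}$ is uniform. So (10) proves part 1 for tied $v$, and proves part 2 when $s$ depends only on $r$. This covers $k\le2$.

For $k\ge3$, write $v=v_1+s$ with $v_1\in A_{k-1}+A_k$ and $s\in A_{k-2}+S_{k-3}$. Both $F$ and $v_1$ are functions of $(r,\zeta_{k-2},\omega_{k-1},\omega_k)$. Let $\bar s$ be the conditional expectation of $s$ given these variables.

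The variables $r,\zeta_{k-2},\omega_1,\omega_2,\dots$ are independent. We therefore find $\bar s$ by substituting $\zeta_0=\zeta_{k-2}/(\omega_1\cdots\omega_{k-2})$ and averaging over $\omega_1,\dots,\omega_{k-2}$. For a member of $S_{k-3}$, the average over $\omega_{k-2}$ removes all nonzero frequencies, because $k-2<|Z_{k-2}|$. The result depends only on $r$. For a member of $A_{k-2}$, the result is $b_r\operatorname{Re}(z\zeta_{k-2})$ with $z$ constant.

Hence $\bar v=v_1+\bar s$ is tied, and $s^\perp=s-\bar s$ lies in $S_{k-2}$ and has conditional mean zero. It follows that
$$J'(F)v=J'(F)\bar v=0,\qquad J''(F)[v,v]=J''(F)[\bar v,\bar v]+J''(F)[s^\perp,s^\perp].$$

The function $(s^\perp)^2$ has degree at most $2k-2<|Z_{k-1}|$. Substitute $\zeta_0=\zeta_{k-1}/(\omega_1\cdots\omega_{k-1})$ and average over $\omega_{k-1}$ with $\zeta_{k-1}$ fixed. This leaves $F$ unchanged and turns $(s^\perp)^2$ into a function of $(r,\omega_1,\dots,\omega_{k-2})$, which is independent of $F$ given $r$. Therefore
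$$J''(F)[s^\perp,s^\perp]=\int U_r\,(s^\perp)^2\,d\mu.$$
Part 1 follows. In part 2 we obtain $s^\perp=0$, so $s$ depends only on $r$, which is the case already treated. ∎

### 3.4 Completion of the proof of Theorem 2

We now tilt the flat path through the states slightly, so that descent has to follow it. Given a function $R$ on a finite-dimensional space, say that a compact subset $D$ *leads from $g$ to $g'$* if $g$ is interior to $D$, $R>R(g)$ on $\partial D$, and $g'$ is the only critical point of $R$ in $D$.

Let $\mathcal X_1$ be a sequence of distinct isolated points together with its limit $p_0$. Let $\mathcal X$ be the disjoint union of $\mathcal X_0$ and $\mathcal X_1$. Initially $\mathcal X_1$ carries a weight $\lambda_0$, all of it at $p_0$, with posterior $\eta_*$.

**The start.** Let $g_1$ equal $F_0$ on $\mathcal X_0$ and $u$ on $\mathcal X_1$, and let $V_1=\mathbb Rg_1$. Up to normalization,
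$$R_L(\xi g_1)=J(\xi F_0)+\lambda_0C(\eta_*,\xi u).$$
On $[0,1]$, the derivative of $J(\xi F_0)$ is $O(1-\xi)$ by Lemma 3. By (7), the derivative of $C(\eta_*,\xi u)$ is at most a negative multiple of $1-\xi$. Fix $\lambda_0$ so large that the derivative of the sum is negative on $[0,1)$. It vanishes at $\xi=1$.

Let $\mathcal B$ be the set of continuous $f$ with
$$E\big[1_{\{X\in\mathcal X_0,\ f(X)(\eta(X)-\alpha)<0\}}|\eta(X)-\alpha|\big]>c,$$
where $c$ is half the common value of the left side at the states. Lemma 2 gives $c>0$. By Fatou's lemma, $\mathcal B$ is open in the uniform norm. It contains every continuous function that is a positive multiple of a state on $\mathcal X_0$. By (3), its members have regret greater than $c$.

Starting from $(V_1,g_1)$, we repeatedly enlarge the current space $V$ and update the current function $g$. Stage $k=1,2,\dots$ consists of a *release*, if $k\ge3$, followed by one *rotation* for each $\omega\in Z_k\setminus\{1\}$.

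**Release.** Add to $V$ the space $S_{k-3}$, extended by zero, and the indicators of the isolated points used in stages up to $k-3$. Leave $g$ unchanged.

**Rotation.** Write $\omega=e^{i\vartheta_*}$ with $0<|\vartheta_*|<\pi$, which is possible because $|Z_k|$ is odd. Take two unused isolated points $p_\pm$. Give them posteriors $\eta_*\pm\sigma$, and move weight $\lambda$ from $p_0$ to each. The small numbers $\sigma,\lambda>0$ depend on the rotation and are chosen below. Let $u_\pm$ be the solution near $u$ of $q(u_\pm)=\eta_*\pm\sigma$. For $z\in\mathbb C$, define
$$e_z=1_{\{\omega_k=\omega\}}b_r\operatorname{Re}(z\zeta_{k-1})\ \text{ on }\mathcal X_0,\qquad e_z(p_\pm)=(u_\pm-u)\Big(\operatorname{Re}\frac z{\omega-1}\pm\operatorname{Im}\frac z{\omega-1}\Big),$$
and $e_z=0$ elsewhere. Add all the $e_z$ to $V$. Put $g_\vartheta=g+e_{\exp(i\vartheta)-1}$, and replace $g$ by $g_{\vartheta_*}$. On $\mathcal X_0$, this turns $\chi(\omega)$ from $1$ to $\omega$.

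The following facts hold throughout stage $k$.

- **(i)** On $\mathcal X_0$, $g$ is a stage-$k$ state and the members of $V$ lie in $E_k$.
- **(ii)** At $p=p_0$ and at each used point $p$, we have $q(g(p))=\eta(p)$ and $q'(g(p))>0$. Thus $C'=0$ and $C''>0$ there.
- **(iii)** Each member of $V$ takes the same value at $p_0$ and at all unused points. Since $C$ is affine in $\eta$, later transfers of weight do not change $R_L$ on $V$.
- **(iv)** A member of $V$ that vanishes on $\mathcal X_1$ lies in $S_{k-3}$.

Only (iv) needs an argument. Vanishing at $p_0$ removes the component along $g_1$. Vanishing at the two points of a rotation from stage $k-2$ or later then removes the corresponding $e_z$. All remaining generators restrict to members of $S_{k-3}$.

We claim that, for each operation, some compact subset of $\mathcal B$ leads from the old $g$ to the new one, with respect to $R_L$ on the enlarged space.

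For a release, (i), (ii) and Lemma 3 show that $g$ is a critical point with positive semidefinite Hessian. A null vector vanishes on $\mathcal X_1$ by (ii) and (iii), so it is zero by (iv) and Lemma 3. The Hessian is therefore positive definite, and a small closed ball about $g$ suffices.

For a rotation, the unnormalized risk on the enlarged space is $\Phi+\lambda\Psi$. Here $\Phi$ is the risk before the transfer of weight, and
$$\Psi(f)=C(\eta_*+\sigma,f(p_+))+C(\eta_*-\sigma,f(p_-))-2C(\eta_*,f(p_0)).$$
By the same facts, every $g_\vartheta$ is a critical point of $\Phi$ with positive semidefinite Hessian. If $v+e_z$ is a null vector, with $v$ in the old space, then $v\in S_{k-3}$. Lemma 3 gives $v=0$ and $z\in ie^{i\vartheta}\mathbb R$. So the null space is the tangent line of the curve $g_\vartheta$.

Since $g_{\vartheta_*}(p_\pm)=u_\pm$, we have $\Psi'(g_{\vartheta_*})=0$. As $\sigma\to0$, $(u_\pm-u)/\sigma\to\pm1/q'(u)$, and Taylor's theorem gives
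$$\frac{\Psi(g_\vartheta)-\Psi(g_{\vartheta_*})}{\sigma^2}\longrightarrow\frac{2w(u)}{q'(u)|\omega-1|^2}\big(1-\cos(\vartheta-\vartheta_*)\big).$$
The convergence is uniform in $\vartheta$, together with two derivatives.

Let $I$ be a closed interval centered at $\vartheta_*$ whose half-length lies strictly between $|\vartheta_*|$ and $\pi$. For small $\sigma$, the value of $\Psi(g_\vartheta)$ is larger at both ends of $I$ than at $\vartheta=0$. Also $|\frac d{d\vartheta}\Psi(g_\vartheta)|$ is at least a positive multiple of $|\vartheta-\vartheta_*|$ on $I$. Fix such a $\sigma$. Lemma 4 in the appendix then supplies the required compact set for all small $\lambda$. We take $\lambda$ small enough that $p_0$ also retains weight above $\lambda_0/2$. This proves the claim.

The operations produce a distribution $P$, spaces $V_1\subset V_2\subset\cdots$ and functions $g_1,g_2,\dots$. The union of the spaces contains every $S_l$, the indicator of every isolated point of $\mathcal X_1$, and the indicator of $\mathcal X_1$. It is therefore dense in the continuous functions on $\mathcal X$. Lemma 5 now provides a universal kernel whose iterates stay in $\mathcal B$, which completes the proof of Theorem 2. ∎

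As an illustration, take the $\alpha$-weighted logistic loss. Perturb $L_1$ on a short interval in $(0,\infty)$, by an amount that is uniformly small together with its first derivative, so that $q'<0$ somewhere. Then $q(t)-\alpha$ still has the sign of $t$. The loss is $\alpha$-CC, it grows linearly, and no conditional risk has a stationary point of the wrong sign. By Theorem 2, descent with this loss is nevertheless inconsistent for some universal kernel.

## 4 Regret Bounds for Descent

For convex losses, (1) and the usual analysis of gradient descent bound $\mathcal R_{n,T}$ in terms of the surrogate regret of any comparator $g\in H$. The next result identifies all losses with this property.

**Theorem 3.** *The following are equivalent.*

*(a) There is a nondecreasing $\theta$, with $\theta(x)\to0$ as $x\to0$, such that for all kernels, all $P$, all $g\in H$ and all $n,T$,*
$$\mathcal R_{n,T}\le\theta\Big(R_L(g)-R_L^*+\frac{1+\|g\|^2}T+\frac T{\sqrt n}\Big).$$

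*(b) $L$ is $\alpha$-DC, and $L_1'(-\infty)<0<L_{-1}'(+\infty)$.*

*Proof.* Assume (b), and let $\Delta(\eta,s)=C(\eta,s)-C^*(\eta)$. We show that for each $\delta>0$ there is $\Lambda'$ with $N\le2\delta+\Lambda'\Delta$ everywhere.

We have $N(1,s)\le\rho(s)$ for $s\ge0$, and $N(1,s)\le\rho(0)+|s|$ for $s\le0$. Since $L_1$ is positive and grows linearly at $-\infty$, it follows that $N(1,s)\le\delta+\Lambda_1L_1(s)$ for some $\Lambda_1$. The same holds for $N(0,s)$ and $L_{-1}$. By convexity in $\eta$,
$$N(\eta,s)\le\delta+\Lambda_1C^*(\eta)+\Lambda_1\Delta(\eta,s).\tag{11}$$
The function $C^*$ is continuous (Scott, 2010, Lemma 1) and vanishes at $0$ and $1$. So (11) suffices for $\eta$ outside some compact interval $I\subset(0,1)$.

On $I\times\mathbb R$, the function $N$ is continuous, and $\Delta\to\infty$ uniformly as $|s|\to\infty$. If $\Delta(\eta,s)=0$, then $q(s)=\eta$, and monotonicity of $q$ gives $N(\eta,s)=0$. By compactness, $\Delta$ is bounded away from zero on the part of $I\times\mathbb R$ where $N\ge2\delta$. There the term $\Lambda_1C^*$ in (11) is at most a multiple of $\Delta$, as required.

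Lemma 1 now gives $\mathcal R_{n,T}\le\epsilon+\Lambda_\epsilon x$ for every $\epsilon>0$, where $x$ is the argument of $\theta$ in (a). Take $\theta(x)=\inf_\epsilon(\epsilon+\Lambda_\epsilon x)$.

Now assume (a). For a universal kernel, $\inf_{g\in H}R_L(g)=R_L^*$, because $L$ is Lipschitz. So the conclusion of Theorem 1 holds, and $L$ is $\alpha$-DC by Theorem 2.

Suppose $L_1'(-\infty)=0$, so that $L_1(-s)=o(s)$. We use a light, distant point, as in Long and Servedio (2010) and Ben-David et al. (2012). For $s>2$, take $\mathcal X=\{1/s,-1\}$, $K(x,x')=xx'$, $Y\equiv1$ and $P(X=-1)=2/s$. Write $f(x)=vx$. The update of $v$ is nondecreasing, and with probability tending to one it sends $0$ to a negative value. Hence
$$\liminf_{n\to\infty}\mathcal R_{n,T}\ge(1-\alpha)(1-2/s).$$
But $g(x)=Msx$ has $R_L(g)\le L_1(M)+2L_1(-Ms)/s$. Letting $n$, $T$, $s$ and $M$ tend to infinity in that order contradicts (a). The argument for $L_{-1}$ is symmetric. ∎

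## 5 Uneven Margin Losses

Let $\phi$ be $C^2$ with infimum $0$, with $\phi'<0$, with $\phi'$ and $\phi''$ bounded, and with $\phi'$ monotone near $\pm\infty$. Then (2) is regular after scaling. Put $\kappa=-\phi''/\phi'$, which has the sign of $\phi''$.

**Theorem 4.** *Let $L$ be the uneven margin loss (2).*

1. *$L$ is $\alpha$-DC if and only if $\beta=1/\gamma$, $\phi$ is unbounded, and*
$$\kappa(t)+\gamma\kappa(-\gamma t)\ge0\quad\text{for all }t.\tag{12}$$
2. *If $\phi$ is convex and $\beta=1/\gamma$, then $L$ is $\alpha$-DC for every $\gamma$. If $\phi$ is not convex, there is $G<\infty$ such that $L$ is not $\alpha$-DC for any $\gamma\notin[1/G,G]$, whatever $\alpha$ and $\beta$ are.*
3. *For every $G\ge1$ there is a nonconvex $\phi$ of logarithmic growth such that, with $\beta=1/\gamma$, $L$ is $\alpha$-DC exactly when $\gamma\in[1/G,G]$.*

*Proof.* We have
$$\frac{q(t)}{1-q(t)}=\frac{\alpha}{1-\alpha}\,\beta\gamma\,\frac{\phi'(-\gamma t)}{\phi'(t)}.$$
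Thus $q(0)=\alpha$ exactly when $\beta\gamma=1$. The logarithmic derivative of this expression is the left side of (12). This proves part 1.

A convex $\phi$ is unbounded and has $\kappa\ge0$. If instead $\kappa(t_0)<0$, then (12) fails at $t_0$ for all small $\gamma$. The substitution $t\mapsto-t/\gamma$ shows that (12) holds for $\gamma$ exactly when it holds for $1/\gamma$. This proves part 2.

For part 3, let $\kappa(t)=1$ for $t\ge0$, let $\kappa(t)=1/t$ for $t\le-G$, and interpolate linearly in between. Let $\phi$ solve $\phi''=-\kappa\phi'$ with $\phi(t)=e^{-t}$ for $t\ge0$. Then $|\phi'(t)|$ is proportional to $1/|t|$ for $t\le-G$, so $\phi$ meets our assumptions and grows logarithmically. The minimum of $\kappa$ is $-1/G$. Hence (12) holds for all $t\ge0$ exactly when $\gamma\le G$, and for all $t<0$ exactly when $\gamma\ge1/G$. ∎

Part 2 is a converse to Corollary 2 of Scott (2010): under descent, the freedom to choose any $\gamma$ characterizes convex $\phi$. Part 1 shows that the relation $\beta=1/\gamma$ is forced even without convexity, although classification calibration alone permits other relations. The uneven sigmoid losses are bounded, so they fail for every $\beta$ and $\gamma$, already with the Gaussian kernel on an interval.

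## 6 Discussion

Three nested classes of losses emerge. Classification calibration suffices when the surrogate risk can be minimized globally. Consistency of kernel gradient descent requires descent calibration, which constrains the conditional risk at every $\eta$ even though only the threshold $\alpha$ is of interest. A distribution-free regret bound for descent further requires linear growth. For example, a reweighted sigmoid loss lies in the first class but not the second, and the losses of Theorem 4, part 3, with $\gamma\in[1/G,G]$ lie in the second but not the third.

The results concern regular losses and a kernel that does not change with $n$. Theorem 1 concerns a randomly stopped iterate rather than the last one. The kernel of Section 3.4 is built for the loss at hand, and we do not know whether monotonicity of $q$ remains necessary when only the Gaussian kernel is allowed.

## A Lemmas

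**Lemma 4.** *Let $\Phi,\Psi$ be $C^2$ functions on a finite-dimensional space. Let $g_\vartheta$, $\vartheta\in I$, be a smooth embedded compact arc in an open set $\mathcal B$, with $0$ and $\vartheta_*$ interior to $I$. Assume the following.*

1. *Each $g_\vartheta$ is a critical point of $\Phi$. The Hessian there is positive semidefinite, and its null space is the tangent line.*
2. *$\Psi'(g_{\vartheta_*})=0$, and $|\frac d{d\vartheta}\Psi(g_\vartheta)|\ge c_1|\vartheta-\vartheta_*|$ on $I$ for some $c_1>0$.*
3. *$\Psi(g_\vartheta)>\Psi(g_0)$ at both ends of $I$.*

*Then some compact $D\subset\mathcal B$ leads from $g_0$ to $g_{\vartheta_*}$ with respect to $\Phi+\lambda\Psi$, for all small $\lambda>0$.*

*Proof.* Use tubular coordinates $(\vartheta,y)$ and let $D=I\times\{|y|\le\delta\}$. Choose $\delta$ so small that $D\subset\mathcal B$, that $\Psi>\Psi(g_0)$ on the two end faces, and that the eigenvalues of $\Phi_{yy}$ on $D$ are at least some $c_2>0$. Since $\Phi$ is constant on the arc,
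$$\Phi\ge\Phi(g_0)+c_2|y|^2/2,\qquad|\Phi_y|\ge c_2|y|\qquad\text{on }D.$$
The first inequality gives the boundary condition on the end faces for all $\lambda>0$, and on $\{|y|=\delta\}$ for small $\lambda$.

The point $g_{\vartheta_*}$ is critical for $\Phi+\lambda\Psi$. At any critical point in $D$,
$$c_2|y|\le\lambda|\Psi_y|=\lambda\,O(|\vartheta-\vartheta_*|+|y|),$$
so $|y|=O(\lambda|\vartheta-\vartheta_*|)$. Both $\Phi_\vartheta$ and $\Phi_{\vartheta y}$ vanish on the arc, so $\Phi_\vartheta=o(|y|)$ uniformly. Also $|\Psi_\vartheta|\ge c_1|\vartheta-\vartheta_*|-O(|y|)$. Therefore, as $\lambda\to0$,
$$0=|\Phi_\vartheta+\lambda\Psi_\vartheta|\ge\lambda|\vartheta-\vartheta_*|\,(c_1-o(1)).$$
For small $\lambda$ this forces $\vartheta=\vartheta_*$ and $y=0$. ∎

**Lemma 5.** *Let $\mathcal B$ be an open set of continuous functions on $\mathcal X$. Let $V_1\subset V_2\subset\cdots$ be finite-dimensional spaces of continuous functions with dense union, and let $g_m\in V_m$. Assume the following.*

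1. *$V_1=\mathbb Rg_1$ and $\xi g_1\in\mathcal B$ for $\xi>0$. The derivative of $R_L(\xi g_1)$ is negative on $[0,1)$ and zero at $1$.*
2. *For each $m$, a compact $D_m\subset V_{m+1}\cap\mathcal B$ leads from $g_m$ to $g_{m+1}$ with respect to $R_L$ on $V_{m+1}$.*

*Then for any sequence $T_n$ there is a universal kernel with the following properties. The iterates for $Q=P$ lie in $\mathcal B$ for all $j\ge1$. With probability tending to one, $\hat f_j\in\mathcal B$ for all $1\le j\le T_n$.*

*Proof.* We may assume that $T_n$ increases to infinity. All distances are in the uniform norm. Let $k_m$ be a kernel whose Hilbert space is $V_m$. We will choose $\epsilon_1=1/2$ and $0<\epsilon_{m+1}\le\epsilon_m/2$, and set
$$K_m=\sum_{l\le m}\epsilon_lk_l,\qquad K=\sum_{l\ge1}\epsilon_lk_l.$$
The space of $K_m$ is $V_m$. The space of $K$ contains every $V_m$, so $K$ is universal.

Suppose two kernels differ uniformly by at most $\epsilon$. For the same $Q$, the distances $d_j$ between their iterates satisfy $d_{j+1}\le2d_j+\epsilon$, and so
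$$d_j\le2^j\epsilon.\tag{13}$$

We maintain the hypothesis that the iterates $f_j^m$ for $K_m$ and $P$ lie in $\mathcal B$ for $j\ge1$ and converge to $g_m$. For $m=1$, the update of $\xi$ is nondecreasing, fixes $1$, and moves each point of $[0,1)$ to the right. So the hypothesis holds.

Given the hypothesis for $m$, make the following choices in order.

- Choose $\delta_m>0$ so that the closed ball $B_m\subset V_{m+1}$ of radius $3\delta_m$ about $g_m$ lies in $D_m$, and $\max_{B_m}R_L<\min_{\partial D_m}R_L$.
- Choose $j_m\ge1$ so that $f^m_{j_m}$ is within $\delta_m$ of $g_m$.
- Choose $\delta_m'\in(0,\delta_m]$ so that the closed $3\delta_m'$-neighborhood of the compact set $\{f^m_1,\dots,f^m_{j_m}\}\cup D_m$ lies in $\mathcal B$.

Call $Q$ *$m$-good* if its $K_m$-iterates are within $\delta_m'$ of $f^m_j$ for $j\le j_m$, and $\max_{B_m}R_{L,Q}<\min_{\partial D_m}R_{L,Q}$. Clearly $P$ is $m$-good. The law of large numbers, applied to finitely many steps and uniformly on the compact set $D_m$, gives $n_m>n_{m-1}$ such that $P_n$ is $m$-good with probability at least $1-1/m$ for all $n\ge n_m$.

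None of these choices depends on $\epsilon_{m+1}$. We now choose it so small that
$$2^{j_m+1}\epsilon_{m+1}\le\delta_m'\qquad\text{and, if }m\ge2,\qquad2^{T_{n_m}+1}\epsilon_{m+1}\le\delta'_{m-1}.\tag{14}$$

Let $Q$ be $m$-good. By (13), its $K_{m+1}$-iterates are within $2\delta'_m$ of $f^m_j$ for $j\le j_m$, so the iterate at time $j_m$ lies in $B_m$. By (5), no later segment between consecutive iterates can meet $\partial D_m$. The iterates therefore remain in $D_m$ forever. When $Q=P$, their gradients tend to zero by (5), so they converge to the only critical point $g_{m+1}$. This proves the hypothesis for $m+1$.

Finally, $K$ differs from $K_{m+1}$ by at most $2\epsilon_{m+2}$. By (13) and (14), their iterates differ by at most $\delta_m'$ up to time $T_{n_{m+1}}$. Hence the $K$-iterates of an $m$-good $Q$ lie in $\mathcal B$ for $1\le j\le T_{n_{m+1}}$. Apply this to $P$ for every $m$, and to $P_n$ for $n_m\le n<n_{m+1}$. ∎
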